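# An alternative theorem and solvability of quasi-$P_*$ complementarity problems in spaces of measures and $L^p$ under a Gårding-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Yuan proved that a strictly feasible complementarity problem in $\mathbb R^n$ with a continuous quasi-$P_*^M$-map has a solution. We extend this theorem to the cone of positive measures on a compact metric space and to the positive cone of a separable space $L^p$, $1<p<\infty$. Strict feasibility here means feasibility under all small constant perturbations, which is the usual notion in $\mathbb R^n$. The map is assumed to be norm-to-weak continuous and to satisfy a Gårding-type inequality on order intervals. The inequality is automatic in $\mathbb R^n$ and $\ell^p$. It holds for continuous affine maps, for monotone maps, for compact maps and, in the case of measures or $p\le2$, for Lipschitz maps with any constant. The theorem covers problems in which a weak limit of solutions is not even feasible. For norm continuous maps of the same class, we also obtain a necessary and sufficient condition for solvability.

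*Keywords:* Complementarity problem; Quasi-$P_*$-map; Exceptional family; Strict feasibility; Banach lattice; Measure of noncompactness

## 1. Introduction

Let $(X,Y)$ be one of the following pairs of real Banach lattices.

- **(M)** $\Omega$ is a nonempty compact metric space, $Y=C(\Omega)$, and $X=M(\Omega)$ is the space of finite signed Borel measures with the total variation norm.
- **(L)** $X=L^p(\Omega,\mu)$ and $Y=L^q(\Omega,\mu)$, where $1<p<\infty$, $1/p+1/q=1$, and $\mu$ is $\sigma$-finite on a countably generated $\sigma$-algebra.

In both cases $X=Y^*$. Denote the positive cones by $X_+$ and $Y_+$. For a map $f:X_+\to Y$, the complementarity problem $\mathrm{NCP}(f)$ asks for a point $x$ with

$$x\in X_+,\qquad f(x)\in Y_+,\qquad \langle f(x),x\rangle=0. \tag{1}$$

Case (M) with a set $\Omega$ of $n$ points is the classical problem in $\mathbb R^n$.

Zhao and Yuan [23] call $f:\mathbb R^n\to\mathbb R^n$ a quasi-$P_*^M$-map if, for some $\tau\ge0$ and all $x\neq y$,

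$$f(y)^{\mathrm T}(x-y)>\tau\max_i\,(x_i-y_i)(f_i(x)-f_i(y))\ \Longrightarrow\ f(x)^{\mathrm T}(x-y)\ge0. \tag{2}$$

Quasi-monotone maps and $P_*$-maps have this property. Their Theorem 3.1 shows that (1) is solvable if $f$ is continuous, satisfies (2), and has $f(u)>0$ at some $u\ge0$. The proof uses the method of exceptional families [11]. Related finite-dimensional results are due to Zhao and Isac [21], whose quasi-$P_*$-maps use the sum of the positive products in place of the maximum, and to Zhao and Sun [22].

In infinite dimensions, two lines of work are closest to ours. The first treats pseudo-monotone and quasi-monotone maps, which satisfy (2) with $\tau=0$; see [2,3,6,8], and [10] for strict feasibility in reflexive spaces. The second relies on a form of compactness. It covers completely continuous fields [12], a setting also used in the recent paper [18], as well as maps of class $(S)_+$ [5] and maps that are pseudo-monotone in the sense of Brezis [4]. Linear $P$-operators are studied in [13]. To our knowledge, the theorem of Zhao and Yuan has not been extended to infinite dimensions for $\tau>0$ without a compactness hypothesis of this kind.

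There are two obstacles. Order intervals need not be compact, so the truncated problems that generate exceptional families may have no solution. In addition, the solution set of a Lipschitz $P_*$ problem need not be weakly closed (Example 3.1), so one cannot obtain a solution simply as a weak limit.

We show that the quasi-$P_*$ property overcomes both obstacles. Let $f$ be a norm-to-weak continuous quasi-$P_*$-map satisfying the Gårding-type inequality of Assumption 2.1. We prove the following.

- The variational inequality for $f$ is solvable on every order interval $[0,b]$ (Theorem 2.1).
- Problem (1) has a solution or an exceptional family (Theorem 2.2).
- Problem (1) has a solution if it is strictly feasible (Theorem 3.1). This is the main result, and for $X=\mathbb R^n$ it gives the existence theorem of [23].
- If $f$ is also norm continuous, then (1) is solvable exactly when $f$ has a zero or there is no exceptional family (Theorem 3.2).

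Section 2 contains the existence theorem on order intervals and the alternative theorem. Section 3 applies them to (1) and gives examples. Section 4 summarizes the results.

## 2. Alternative theorem

For $s\in Y$ and $x\in X$, let $sx$ denote the finite signed measure $s\,dx$ in case (M) and $sx\,d\mu$ in case (L). Its total mass is $\langle s,x\rangle$. Superscripts $\pm$ denote positive and negative parts. Put

$$P_f(x,y)=\big((f(x)-f(y))(x-y)\big)^+(\Omega).$$

We fix $e\in X_+$ such that $\langle s,e\rangle>0$ for all nonzero $s\in Y_+$. Thus $e$ is a measure with full support or an almost everywhere positive function. The map $f$ is *demicontinuous* if it takes norm convergent sequences to weakly convergent ones, that is, $x_k\to x$ implies $f(x_k)\rightharpoonup f(x)$.

The following definition carries the notion of [21] over to our setting.

**Definition 2.1.** A map $f:X_+\to Y$ is a *quasi-$P_*$-map* with constant $\tau\ge0$ if, for all $x,y\in X_+$,

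$$\langle f(y),x-y\rangle>\tau P_f(x,y)\ \Longrightarrow\ \langle f(x),x-y\rangle\ge0 .$$

We shall use the equivalent form

$$\langle f(x),y-x\rangle>0\ \Longrightarrow\ \langle f(y),x-y\rangle\le\tau P_f(x,y). \tag{3}$$

In $\mathbb R^n$ the maximum in (2) is at most $P_f(x,y)$. Hence every quasi-$P_*^M$-map is a quasi-$P_*$-map with the same constant.

For $b\in X_+$, define a finite measure by $m_b=b$ in case (M) and $m_b=b^p\mu$ in case (L). Each point of the order interval $[0,b]$ has the form $zb$, where $z:\Omega\to[0,1]$ is measurable and unique $m_b$-almost everywhere. With the convention $p=1$ in case (M), we have $\|zb\|_X=\|z\|_{L^p(m_b)}$ for bounded $z$.

**Assumption 2.1.** For each $b\in X_+$ there is a finite measure $\nu\ll m_b$ such that

$$\liminf_{k\to\infty}\Big(\langle f(x_k),x_k-x\rangle+\int(z_k-z)^2\,d\nu\Big)\ge0 \tag{4}$$

whenever $x_k=z_kb\in[0,b]$ converges weak* to $x=zb$.

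The measure $\nu$ may be arbitrarily large, and it need not be related to $\tau$.

**Lemma 2.1.** *Assumption 2.1 is preserved under sums of maps. It holds in each of the following cases.*

(i) *$f$ is demicontinuous, and $X$ is $\mathbb R^n$, $\ell^p$, or $M(\Omega)$ with $\Omega$ countable.*

(ii) *$f$ maps order intervals to relatively compact sets.*

(iii) *$f$ is monotone, or pseudo-monotone in the sense of Brezis.*

(iv) *$f$ is Lipschitz on each order interval, and $X=M(\Omega)$ or $p\le2$.*

(v) *$f(x)=Ax+s$, where $A:X\to Y$ is bounded and linear and $s\in Y$.*

**Proof.** For a sum of maps, add the corresponding measures.

In (i)–(iii) we take $\nu=0$. In case (i), $[0,b]$ is norm compact, so $x_k\to x$ in norm and $f(x_k)$ is bounded. In case (ii), the bounded weak* null sequence $x_k-x$ tends to zero uniformly on compact subsets of $Y$. For monotone $f$ we have $\langle f(x_k),x_k-x\rangle\ge\langle f(x),x_k-x\rangle\to0$. Brezis pseudo-monotonicity says that $\limsup\langle f(x_k),x_k-x\rangle\le0$ implies $\liminf\langle f(x_k),x_k-y\rangle\ge\langle f(x),x-y\rangle$ for all $y\in X_+$. Taking $y=x$ excludes a subsequence along which $\langle f(x_k),x_k-x\rangle$ stays below a negative number.

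In case (iv), let $L$ be a Lipschitz constant on $[0,b]$. Hölder's inequality gives

$$|\langle f(x_k)-f(x),x_k-x\rangle|\le L\,m_b(\Omega)^{2/p-1}\int(z_k-z)^2\,dm_b ,$$

so a multiple of $m_b$ serves as $\nu$.

In case (v), consider the bounded bilinear form $\varphi(z,z')=\langle A(zb),z'b\rangle$ on $L^\infty(m_b)$, which is isomorphic, as a Banach lattice and algebra, to a space $C(S)$. By Grothendieck's theorem [19], there is a positive linear functional $\ell$ with $|\varphi(z,z)|\le\ell(z^2)$ for all $z$. By the Yosida–Hewitt decomposition [20], $\ell$ is the sum of a finite measure $\nu\ll m_b$ and a functional carried by each set of a sequence $E_j$ with $m_b(E_j)\to0$. Apply the bound to $z1_{\Omega\setminus E_j}$ and let $j\to\infty$. Since $\varphi$ is continuous in the norm of $L^p(m_b)$, we get $|\varphi(z,z)|\le\int z^2d\nu$. This implies (4). $\square$

We now transfer the problem on $[0,b]$ to a Hilbert space. *Until the end of the proof of Theorem 2.1, $f$ is a demicontinuous quasi-$P_*$-map satisfying Assumption 2.1, and $b\in X_+\setminus\{0\}$ is fixed.*

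Replacing $\nu$ by $\nu+m_b$, we may assume that $m_b\le\nu\ll m_b$. Write $(v,w)=\int vw\,d\nu$, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms of $L^1(\nu)$ and $H=L^2(\nu)$. The set

$$B=\{z\in H:\ 0\le z\le1\}$$

is weakly compact. Its weak topology is metrizable, because $H$ is separable. Since $B$ is uniformly bounded, $z\mapsto(v,z)$ is weakly continuous on $B$ for each $v\in L^1(\nu)$. Moreover, if $z_k\rightharpoonup z$ in $B$, then $(v,z_k-z)\to0$ uniformly for $v$ in a compact subset of $L^1(\nu)$.

For $z\in B$, let $F(z)\in L^1(\nu)$ be the density of the measure $f(zb)b$ with respect to $\nu$. Then $(F(z),w)=\langle f(zb),wb\rangle$ for bounded $w$, and

$$P(z,y):=P_f(zb,yb)=\int\big((F(z)-F(y))(z-y)\big)^+d\nu .$$

The map $z\mapsto zb$ takes norm convergent sequences in $B$ to norm convergent sequences in $X$, and weakly convergent ones to weak* convergent ones. The hypotheses on $f$ therefore give:

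- **(F1)** If $(F(z),y-z)>0$, then $(F(y),z-y)\le\tau P(z,y)$.
- **(F2)** The number $(F(z),y)$ is jointly norm continuous in $z,y\in B$.
- **(F3)** If $z_k\rightharpoonup z$ in $B$, then $\liminf\big((F(z_k),z_k-z)+\|z_k-z\|_2^2\big)\ge0$.

A *box* is a set $J=\{z:a\le z\le c\}$ with $a,c\in B$ and $a\le c$. For $T:J\to L^1(\nu)$, a solution of $\mathrm{VI}(J,T)$ is a point $z\in J$ with $(T(z),y-z)\ge0$ for all $y\in J$. If $y,z\in J$ and $E$ is measurable, then $y1_E+z1_{\Omega\setminus E}\in J$. Hence every solution satisfies

$$T(z)(y-z)\ge0\quad\text{almost everywhere, for each }y\in J. \tag{5}$$

We call $h:J\to L^1(\nu)$ *compact* if it is continuous and has relatively compact range.

Let $\alpha(C)$ be the Kuratowski measure of noncompactness of a bounded set $C\subset H$. It is the infimum of the numbers $r$ such that $C$ is a finite union of sets of diameter at most $r$. We use two standard facts [7]. Passing to the closed convex hull does not change $\alpha$. A decreasing sequence of nonempty closed bounded sets with $\alpha\to0$ has a nonempty compact intersection.

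The first step in the next proof is the Galerkin argument of [4]. The construction of an invariant compact set follows the proof of Darbo's fixed point theorem. Its use for continuation is in the spirit of Väth's theorem on epi maps (see [1, Chapter 7]). The quasi-$P_*$ property enters through the estimate (6).

**Lemma 2.2.** *Let $J$ be a box and $0<\gamma\le2$. Then $\mathrm{VI}(J,F+\gamma I+h)$ has a solution for every compact map $h:J\to L^1(\nu)$.*

**Proof.** Call $\gamma$ *admissible* if the assertion holds for this $\gamma$ and all compact $h$.

*Step 1: $\gamma=2$ is admissible.* Put $T=F+2I+h$. For a nonempty finite set $E\subset J$, let

$$V_E=\{z\in J:\ (T(z),y-z)\ge0\ \text{ for all }y\in E\}.$$

A variational inequality with a continuous map on a nonempty compact convex subset of a Euclidean space is solvable [9]. Applying this on the convex hull of $E$, with (F2), we find $V_E\ne\emptyset$. Since $V_E\cap V_{E'}=V_{E\cup E'}$, the weak closures of the sets $V_E$ have a common point $z_0\in J$.

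Given $y\in J$, choose $z_k\in V_{\{y,z_0\}}$ with $z_k\rightharpoonup z_0$. Then

$$0\ge(T(z_k),z_k-z_0)=\big[(F(z_k),z_k-z_0)+\|z_k-z_0\|_2^2\big]+\|z_k-z_0\|_2^2+(2z_0+h(z_k),z_k-z_0).$$

The bracket has nonnegative lower limit by (F3), and the last term tends to zero. Hence $z_k\to z_0$ in norm. By (F2), $(T(z_0),y-z_0)=\lim(T(z_k),y-z_k)\ge0$.

*Step 2: a noncompactness estimate.* Let $\gamma$ be admissible, let $h$ be compact, and let $0<\delta\le\gamma/(4(1+\tau))$. For a nonempty set $C\subset J$, define

$$S(C)=\{z\in J:\ z\text{ solves }\mathrm{VI}(J,F+\gamma I+h-\delta v)\text{ for some }v\in C\}.$$

This set is nonempty because $\gamma$ is admissible. We claim that

$$\alpha(S(C))\le\tfrac12\alpha(C). \tag{6}$$

Take $r>\alpha(C)$ and $\eta>0$. For each $z\in S(C)$ choose a corresponding $v_z\in C$. Partition $S(C)$ into finitely many nonempty pieces, on each of which

$$\|v_z-v_{z'}\|_2\le r,\qquad\|h(z)-h(z')\|_1\le\eta .$$

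In each piece choose a point $z_*$, and put

$$R(z)=\tfrac\gamma2\|z\|_2^2+(h(z_*)-\delta v_{z_*},z).$$

The function $R$ is bounded on $J$. We can therefore divide the piece into finitely many parts on which $R$ varies by at most $\eta$.

Let $z,z'$ lie in the same part, and put $D=\|z-z'\|_2$. The variational inequality at $z$ and the pointwise bound $|z-z'|\le1$ give

$$\begin{aligned}(F(z),z'-z)&\ge(\gamma z+h(z)-\delta v_z,\,z-z')\\&\ge R(z)-R(z')+\tfrac\gamma2D^2-\eta-\delta rD\\&\ge\tfrac\gamma2D^2-\delta rD-2\eta .\end{aligned} \tag{7}$$

The same lower bound holds for $(F(z'),z-z')$. Adding the pointwise inequalities (5) at $z$ and $z'$, we obtain

$$(F(z)-F(z'))(z-z')\le|h(z)-h(z')|+\delta\,|v_z-v_{z'}|\,|z-z'|$$

almost everywhere. Thus $P(z,z')\le\eta+\delta rD$.

By (F1), at least one of $(F(z),z'-z)$ and $(F(z'),z-z')$ is at most $\tau P(z,z')$. Together with (7), this gives

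$$\tfrac\gamma2D^2\le(1+\tau)\delta rD+(2+\tau)\eta\le\tfrac\gamma4rD+(2+\tau)\eta .$$

Hence $D\le r/2+\sqrt{2(2+\tau)\eta/\gamma}$. Letting $\eta\downarrow0$ and $r\downarrow\alpha(C)$ proves (6).

*Step 3: $\gamma-\delta$ is admissible.* Let $C_0=J$, and let $C_{j+1}$ be the closed convex hull of $S(C_j)$. These sets are nonempty and decreasing, and $\alpha(C_j)\to0$ by (6). Their intersection $C_\infty$ is nonempty, compact and convex, and $S(C_\infty)\subset C_\infty$.

Let $Q$ be the metric projection of $H$ onto $C_\infty$. The map $h-\delta Q$ is compact, so $\mathrm{VI}(J,F+\gamma I+h-\delta Q)$ has a solution $z$. Taking $v=Qz$ shows that $z\in S(C_\infty)\subset C_\infty$. Therefore $Qz=z$, and $z$ solves $\mathrm{VI}(J,F+(\gamma-\delta)I+h)$.

Starting from $2$, finitely many such reductions reach any number in $(0,2]$. $\square$

For a box $J$ and $z\in J$, define the gap

$$G_J(z)=\max_{y\in J}\,(F(z),z-y)\ge0 .$$

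It vanishes exactly at the solutions of $\mathrm{VI}(J,F)$. Given $y\in J$, test with the function that equals $y$ where $F(z)(z-y)>0$ and equals $z$ elsewhere. This gives $\int(F(z)(z-y))^+d\nu\le G_J(z)$. Consequently,

$$P(z,y)\le G_J(z)+G_J(y)\qquad(y,z\in J). \tag{8}$$

A weak limit of approximate solutions need not be a solution. The next lemma uses such a limit as the centre about which the box is shrunk. Inequality (10) in its proof is a relaxed form of Minty's inequality [16].

**Lemma 2.3.** *Suppose that $\mathrm{VI}(J,F)$ has no solution, and put $\theta=(1+\tau)/(2+\tau)$. Then $\inf_JG_J=0$, and there is a box $J'\subset J$ such that*

$$\operatorname{diam}J'=\theta\operatorname{diam}J,\qquad G_J\le(2+\tau)\,G_{J'}\ \text{ on }J'.$$

**Proof.** Let $E\subset J$ be finite and nonempty, and let $0<\gamma\le2$. Let $\Pi$ be the orthogonal projection of $H$ onto the span of $E$. Lemma 2.2, with $h=-\gamma\Pi$, gives $z\in J$ such that

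$$(F(z),y-z)\ge\gamma\,(z-\Pi z,z-y)\qquad\text{for all }y\in J. \tag{9}$$

It follows that $G_J(z)\le\gamma\nu(\Omega)$. Since $\gamma$ is arbitrary, $\inf_JG_J=0$.

We have $z\ne\Pi z$, since otherwise $z$ would solve $\mathrm{VI}(J,F)$. For $y\in E$, the right side of (9) equals $\gamma\|z-\Pi z\|_2^2>0$. By (F1) and (8),

$$(F(y),z-y)\le\tau G_J(y)+\tau\gamma\nu(\Omega)\qquad\text{for all }y\in E.$$

Thus the weakly closed sets $\{z\in J:(F(y),z-y)\le\tau G_J(y)+\varepsilon\}$, indexed by $y\in J$ and $\varepsilon>0$, have the finite intersection property. By weak compactness there is $w\in J$ with

$$(F(y),w-y)\le\tau G_J(y)\qquad\text{for all }y\in J. \tag{10}$$

Set $J'=(1-\theta)w+\theta J$. This is a box contained in $J$, and it has the required diameter. For $y\in J'$, inequality (10) gives

$$G_{J'}(y)=\theta G_J(y)-(1-\theta)(F(y),w-y)\ge\big(\theta-(1-\theta)\tau\big)G_J(y)=\frac{G_J(y)}{2+\tau}.\qquad\square$$

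**Theorem 2.1.** *Let $f:X_+\to Y$ be a demicontinuous quasi-$P_*$-map satisfying Assumption 2.1. For every $b\in X_+$ there is $x\in[0,b]$ such that $\langle f(x),y-x\rangle\ge0$ for all $y\in[0,b]$. This point satisfies*

$$0\le x\le b,\qquad f(x)^+x=0,\qquad f(x)^-(b-x)=0. \tag{11}$$

**Proof.** We may assume $b\ne0$. For the first assertion it suffices to solve $\mathrm{VI}(B,F)$. Suppose that this problem has no solution.

Starting from $J_0=B$, apply Lemma 2.3 repeatedly. We obtain nested boxes $J_k$ with

$$\operatorname{diam}J_k=\theta^k\operatorname{diam}B,\qquad G_B\le(2+\tau)^kG_{J_k}\ \text{ on }J_k .$$

The second relation shows that $\mathrm{VI}(J_k,F)$ has no solution, so the construction can be continued at every stage.

Since $\inf_{J_k}G_{J_k}=0$, we can choose $z_k\in J_k$ with $G_B(z_k)\le1/k$. The sequence $(z_k)$ is Cauchy in $H$. By (F2), its limit $z$ satisfies

$$(F(z),z-y)=\lim_k\,(F(z_k),z_k-y)\le0\qquad\text{for all }y\in B,$$

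which is a contradiction.

For the second assertion, take $y=1_{\{f(x)<0\}}b$. This gives $\langle f(x)^+,x\rangle+\langle f(x)^-,b-x\rangle\le0$, and (11) follows. $\square$

**Remark 2.1.** In $\mathbb R^n$ the conclusion of Theorem 2.1 holds for every continuous map. In $L^2(0,1)$ it fails without the quasi-$P_*$ property, even under Assumption 2.1. Indeed, every noncompact closed convex subset of a Banach space has a Lipschitz self-map without fixed points [14]. Let $T$ be such a map of the order interval $[0,1]$, and put $f(x)=x-T(\min\{x,1\})$. Then $f$ is Lipschitz. Testing with $y=Tx$ shows that a solution of the variational inequality on $[0,1]$ would be a fixed point of $T$.

Truncation by boxes is a classical device in $\mathbb R^n$; see [17]. The following notion adapts the exceptional families of [11,23] to this truncation.

**Definition 2.2.** A family $\{x^b\}_{b\ge e}\subset X_+$ is an *exceptional family* for $\mathrm{NCP}(f)$ if it has the following properties.

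(e$_1$) For every $b\ge e$, the point $x^b$ satisfies (11), and $f(x^b)^-\ne0$.

(e$_2$) There is $d\in Y_+$ such that $\sup_{b\ge b_0}\langle d,x^b\rangle=\infty$ for every $b_0\ge e$.

**Lemma 2.4.** *Let $f$ be a quasi-$P_*$-map, $y\in X_+$ and $b\ge y+e$. Suppose that $x$ satisfies (11) and $f(x)^-\ne0$. Then $f(x)(y-x)$ is a nonnegative measure of positive mass, and*

$$\langle f(y)^+,\,x-(1+\tau)y\rangle+\langle f(y)^-,\,y-(1+\tau)x\rangle\le0. \tag{12}$$

**Proof.** By (11),

$$f(x)(y-x)=f(x)^+y+f(x)^-(b-y)\ge f(x)^-e .$$

This proves the first assertion. It also gives

$$(f(x)-f(y))(x-y)\le f(y)(y-x)\le f(y)^+y+f(y)^-x .$$

The last measure is nonnegative, so its mass bounds $P_f(x,y)$. By (3),

$$\langle f(y),x-y\rangle\le\tau\langle f(y)^+,y\rangle+\tau\langle f(y)^-,x\rangle .$$

Rearranging yields (12). $\square$

Inequality (12) is affine and weak* continuous in $x$. It therefore passes to weak* limits, although (11) need not.

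**Theorem 2.2.** *Let $f:X_+\to Y$ be a demicontinuous quasi-$P_*$-map satisfying Assumption 2.1. Then $\mathrm{NCP}(f)$ has a solution or an exceptional family.*

**Proof.** Suppose that there is no solution. For each $b\ge e$, Theorem 2.1 gives a point $x^b$ satisfying (11). If $f(x^b)^-=0$, then $x^b$ solves (1). Hence (e$_1$) holds.

Suppose that (e$_2$) fails. Since $|\langle s,x^b\rangle|\le\langle|s|,x^b\rangle$, for each $s\in Y$ the numbers $\langle s,x^b\rangle$ are then bounded on some tail $\{b:b\ge b_0\}$. Take an ultrafilter $\mathcal U$ on $\{b:b\ge e\}$ containing all tails. The formula $s\mapsto\lim_{\mathcal U}\langle s,x^b\rangle$ defines a positive linear functional on $Y$. Positive linear functionals on a Banach lattice are continuous, so this functional is an element $\bar x\in X_+$.

For fixed $y\in X_+$, inequality (12) holds with $x=x^b$ whenever $b\ge y+e$. Passing to the limit along $\mathcal U$ gives

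$$\langle f(y)^+,\,\bar x-(1+\tau)y\rangle+\langle f(y)^-,\,y-(1+\tau)\bar x\rangle\le0\qquad\text{for all }y\in X_+. \tag{13}$$

Now put $c=(1+\tau)\bar x+e$ and $y=x^c$. By (11), $f(y)^+y=0$ and $f(y)^-y=f(y)^-c$. Thus (13) becomes

$$\langle f(y)^+,\bar x\rangle+\langle f(y)^-,e\rangle\le0 .$$

This forces $f(y)^-=0$, contrary to (e$_1$). Hence (e$_2$) holds. $\square$

## 3. Solvability of the complementarity problem

The positive cone of an infinite-dimensional space $L^q$, $q<\infty$, has empty interior. We therefore state strict feasibility in a form that does not refer to interior points of the cone.

**Definition 3.1.** $\mathrm{NCP}(f)$ is *strictly feasible* if there is $\rho>0$ such that, for every $s\in Y$ with $\|s\|\le\rho$, some $u\in X_+$ satisfies $f(u)\ge s$.

**Remark 3.1.** In case (M), and in particular in $\mathbb R^n$, this holds if and only if there is a single $u\in X_+$ with $f(u)>0$ everywhere on $\Omega$. For one direction take $s\equiv\rho$. For the other take $\rho=\min_\Omega f(u)$.

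**Remark 3.2.** Call $f$ a *$P_*$-map* with constant $\kappa\ge0$ if

$$\langle f(x)-f(y),x-y\rangle+\kappa P_f(x,y)\ge0\qquad\text{for all }x,y\in X_+ .$$

In $\mathbb R^n$ this is the definition used in [23], restricted to the orthant. Such a map is a quasi-$P_*$-map with $\tau=\kappa$, and so is $f-s$ for every $s\in Y$.

We can now prove the main result.

**Theorem 3.1.** *Let $(X,Y)$ be as in (M) or (L), and let $f:X_+\to Y$ be a demicontinuous quasi-$P_*$-map satisfying Assumption 2.1. If $\mathrm{NCP}(f)$ is strictly feasible, then it has no exceptional family, and it has a solution.*

**Proof.** Let $\{x^b\}$ satisfy (e$_1$), and let $d\in Y_+$. By strict feasibility there are $\varepsilon>0$ and $u\in X_+$ with $f(u)\ge\varepsilon d$. In particular, $f(u)^-=0$. For $b\ge u+e$, inequality (12) with $y=u$ gives

$$\varepsilon\langle d,x^b\rangle\le\langle f(u),x^b\rangle\le(1+\tau)\langle f(u),u\rangle .$$

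Hence (e$_2$) fails for every $d$. Theorem 2.2 now gives a solution. $\square$

For norm continuous maps without zeros, the two possibilities in Theorem 2.2 exclude each other. This gives a criterion that does not assume strict feasibility.

**Theorem 3.2.** *Let $f:X_+\to Y$ be a norm continuous quasi-$P_*$-map satisfying Assumption 2.1. Then $\mathrm{NCP}(f)$ is solvable if and only if $f$ has a zero in $X_+$ or $\mathrm{NCP}(f)$ has no exceptional family.*

**Proof.** A zero of $f$ solves (1), so sufficiency follows from Theorem 2.2.

For necessity, let $x^*$ be a solution with $f(x^*)\ne0$, and suppose that $\{x^b\}$ is an exceptional family. Put $x=x^{x^*+e}$ and $x_t=x+te$ for $t>0$. The measure

$$f(x^*)(x_t-x^*)=f(x^*)x_t$$

is nonnegative and has positive mass. Applying (3) to the pair $(x^*,x_t)$, we obtain

$$\langle f(x_t),x^*-x_t\rangle\le\tau P_f(x^*,x_t)\le\tau\big(f(x_t)(x^*-x_t)\big)^-(\Omega). \tag{14}$$

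As $t\downarrow0$, the measure $f(x_t)(x^*-x_t)$ converges in total variation to $f(x)(x^*-x)$. By Lemma 2.4, this limit is nonnegative and has positive mass. Thus the left side of (14) has a positive limit, while the right side tends to zero. This is a contradiction. $\square$

The clause about zeros is needed. The quasi-monotone map $f(x)=-x$ on $\mathbb R_+$ has both the solution $0$ and the exceptional family $x^b=b$.

Combining Theorem 3.1 with Lemma 2.1 gives statements in which Assumption 2.1 does not appear.

**Corollary 3.1.** *Let $X$ be $\mathbb R^n$, $\ell^p$ with $1<p<\infty$, or $M(\Omega)$ with $\Omega$ a countable compact metric space. Every strictly feasible complementarity problem with a demicontinuous quasi-$P_*$-map has a solution.*

By Remark 3.1, the case $X=\mathbb R^n$ contains the existence assertion of [23, Theorem 3.1].

**Corollary 3.2.** *Let $f$ be a demicontinuous quasi-$P_*$-map that is a sum of maps of the following kinds:*

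- *continuous affine maps;*
- *monotone maps;*
- *maps taking order intervals to relatively compact sets;*
- *if $X=M(\Omega)$ or $p\le2$, maps that are Lipschitz on each order interval.*

*If $\mathrm{NCP}(f)$ is strictly feasible, then it has a solution. For $X=M(\Omega)$, it suffices that $f(u)>0$ on $\Omega$ for one positive measure $u$.*

For $P_*$-maps, Definition 3.1 is exactly the condition for solvability under small perturbations.

**Corollary 3.3.** *Let $f$ be a demicontinuous $P_*$-map satisfying Assumption 2.1. Then $\mathrm{NCP}(f-s)$ is solvable for all $s$ in some neighbourhood of $0\in Y$ if and only if $\mathrm{NCP}(f)$ is strictly feasible.*

**Proof.** A solution $u$ of $\mathrm{NCP}(f-s)$ satisfies $f(u)\ge s$, which proves necessity. Conversely, let $\rho$ be as in Definition 3.1 and let $\|s\|<\rho$. Then $\mathrm{NCP}(f-s)$ is strictly feasible. By Remark 3.2 and Lemma 2.1, Theorem 3.1 applies to $f-s$. $\square$

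The alternative theorem also gives existence under the usual coercivity condition.

**Corollary 3.4.** *Let $f$ be a demicontinuous quasi-$P_*$-map satisfying Assumption 2.1. Suppose that there are $u\in X_+$ and $r>0$ such that $\langle f(x),x-u\rangle\ge0$ whenever $x\in X_+$ and $\|x\|\ge r$. Then $\mathrm{NCP}(f)$ has a solution.*

**Proof.** Let $\{x^b\}$ satisfy (e$_1$). For $b\ge u+e$, Lemma 2.4 gives $\langle f(x^b),x^b-u\rangle<0$, so $\|x^b\|<r$. Hence (e$_2$) fails, and Theorem 2.2 applies. $\square$

The next example shows that even a simple map covered by Theorem 3.1 can lie outside the monotonicity and compactness classes discussed in Section 1.

**Example 3.1.** Let $X=Y=L^2((0,1);\mathbb R^3)$, which is case (L) on three copies of $(0,1)$. Define $f$ pointwise by

$$f(x)=\big(x_2+x_3+(x_3-1)^+-3,\quad 1-x_1+(x_2-3)^+,\quad 1-x_1+(x_3-3)^+\big).$$

This map is Lipschitz, so it satisfies Assumption 2.1.

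Put $p_i=(x_i-y_i)(f_i(x)-f_i(y))$. At each point of $(0,1)$ we have $f_1(x)-f_1(y)=(x_2-y_2)+\lambda(x_3-y_3)$ for some $\lambda\in[1,2]$. Hence $p_1+p_2+\lambda p_3\ge0$, and so $\sum p_i^-\le2\sum p_i^+$. Thus $f$ is a $P_*$-map with $\kappa=1$.

Given $s\in Y$, put $\sigma=|s_1|+|s_2|+|s_3|$. Then $f(0,3+\sigma,3+\sigma)\ge s$, so the problem is strictly feasible.

For the constant functions $x=(2,2,0)$ and $y=(0,0,3)$ we have

$$\langle f(y),x-y\rangle=3,\qquad\langle f(x),x-y\rangle=-1 .$$

Hence $f$ is not quasi-monotone. Let $w_k$ take the values $x$ and $y$ alternately on consecutive intervals of length $1/(2k)$. Then $w_k\rightharpoonup w=(x+y)/2$ and $\langle f(w_k),w_k-w\rangle=-1$. Therefore $f$ is not a completely continuous field, is not of class $(S)_+$, and is not pseudo-monotone in the sense of Brezis.

Finally, $f$ vanishes at $(1,3,0)$ and at $(1,0,2)$. The functions that alternate between these two values in the same way solve (1). They converge weakly to $(1,\frac32,1)$, where $f_1=-\frac12$. So a weak limit of solutions is infeasible.

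Already in $\mathbb R^n$, strict feasibility cannot be replaced by feasibility [15]. In case (L) it cannot be replaced by pointwise positivity of $f(u)$ either.

**Example 3.2.** Let $X=Y=\ell^2\times\ell^2$ and $a_k=2^{-k}$. Define

$$f(x,y)=\big((a_k(y_k-a_k))_k,\ (a_k(1-x_k))_k\big).$$

This map is continuous and affine, with a skew-symmetric linear part, and hence monotone. At $u=(0,2a)$, every coordinate of $f(u)$ is positive. A solution of (1) would have $y_k\ge a_k>0$, and therefore $x_k=1$, for all $k$. This is impossible in $\ell^2$.

## 4. Conclusions

The results concern demicontinuous quasi-$P_*$-maps that satisfy Assumption 2.1, in the settings (M) and (L).

- The variational inequality is solvable on every order interval $[0,b]$, although the interval need not be compact.
- The complementarity problem has a solution or an exceptional family. For norm continuous maps without zeros, exactly one of the two occurs.
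- Strict feasibility implies solvability. This extends the existence theorem of Zhao and Yuan from $\mathbb R^n$ to spaces of measures and to $L^p$.
- Assumption 2.1 is automatic in $\mathbb R^n$, in $\ell^p$, and for measures on a countable compact metric space. It is used only to start the continuation in Lemma 2.2. We do not know whether it can be omitted in the remaining spaces.
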